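\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{Exact Mode-Coupling Equations for Mean-Field Brownian Liquids with Sparsely Coupled Soft Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode-coupling theory turns the structure factor of a liquid into a closed equation for its dynamics. It is exact for certain spin models, but for particles it rests on an uncontrolled factorization. We construct liquids of identical Brownian particles, with a translation-invariant pair potential, for which it becomes exact. The potential has mean-field strength and makes finitely many density modes almost unstable. We assume that each of these soft modes belongs to $O(\tau)$ resonant triads, that the triads form only loops much longer than $\sqrt\tau$, and that $\tau$ is much larger than the logarithm of the number of modes. The number of particles is sent to infinity first. We prove that, outside a rare nucleation event, the two-time density correlation then solves the self-consistent mode-coupling equations up to $O(\tau^{-1/2})$, on any fixed time interval on which their solution is bounded. The memory kernel need not be small. For a constant potential that admits a static solution, these equations relax from the ideal gas to a state that obeys the fluctuation-dissipation theorem and G\"otze's equation. Random sets of soft modes yield equations with a continuous wave vector. Hierarchical sets yield, at a distinguished wave vector and in a further limit, the schematic equation at every coupling, including its ideal glass transition.
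\end{abstract}

\section{Motivations}

Take identical Brownian particles with pair forces, and suppose that their structure factor is known. Mode-coupling theory \cite{BGS,Leu,SL} predicts from this input how density fluctuations relax, and that they cease to relax beyond a critical coupling. The question we address is whether there is any such liquid for which the prediction is right. The difficulty starts with the ideal gas, whose density field is not Gaussian. As a consequence, the one-loop closure of the dynamical field theory violates the fluctuation-dissipation theorem (FDT) \cite{MR}. Several expansions restore it or recover the mode-coupling kernel from a class of diagrams \cite{ABL,KK,Sz,JvW,KKJvW}, but they do not bound what is left out when the kernel is of order one. Infinite dimension does not provide the missing limit: the exact dynamics found there \cite{MKZ} differs from mode-coupling theory \cite{SS,IM}. Equations of mode-coupling form do hold for fields with random multilinear couplings \cite{Kr,CK,BCKM}, which is a theorem for spherical spin glasses \cite{BDG}. They have also been argued to hold for certain deterministic \cite{FH} or sparse \cite{GK} couplings. In all these models the nonlinear coupling is put in by hand. K\"uhn and van Wijland \cite{KvW} expanded the second Legendre transform around non-Gaussian theories such as the ideal gas, and proposed this as a route to an evolution equation for correlations that respects the FDT. We find a regime in which a single diagram of their expansion survives besides the rings, and we prove that the corresponding dynamics is mode-coupling theory. We know of no earlier particle model with pair forces for which this has been shown with a kernel of order one.

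We define the liquids and state the main theorem in Section~\ref{sec:model}. Its proof occupies the next three sections. The particles are first reduced to a cubic field theory, in the spirit of Dawson's theory of critical fluctuations \cite{Daw}. This theory is solved when its triads form no loop, by combining the cavity method \cite{MPV} with Gaussian concentration. Long loops are then shown to be harmless. Section~\ref{sec:fdt} derives the FDT and the usual equilibrium equation. Section~\ref{sec:examples} gives two families of liquids to which the theorem applies, one of which displays the ideal glass transition. The restrictions of the construction are discussed in the outlook.

\section{The liquid and its mode-coupling equations}\label{sec:model}

\subsection{A pair potential with soft modes}

We place $N$ particles on a $d$-dimensional cubic torus, with unit temperature and unit diffusion constant:
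\begin{equation}\label{eq:particles}
\dd x_i=-\sum_{j}\nabla v(x_i-x_j,\theta)\,\dd\theta+\sqrt2\,\dd W_i .
\end{equation}
Let $K=-K$ be a finite nonempty set of nonzero wave vectors of the torus, which we call the soft modes, and let $\tau>0$. We set $\varepsilon=(\tau/N)^{1/3}$ and
\begin{equation}\label{eq:potential}
v(x,\theta)=-\frac1N\sum_{k\in K}\bigl[1-\varepsilon\, r_k(\varepsilon\theta)\bigr]e^{ik\cdot x}.
\end{equation}
The functions $r_k=r_{-k}$ are real and continuous. They measure the distance to the linear instability of the uniform state, and they may be constant. The observables are
\begin{equation}
\rho_k=\frac1N\sum_je^{-ik\cdot x_j},\qquad \phi_k(t)=\sqrt{N\varepsilon}\,\rho_k(t/\varepsilon).
\end{equation}
Thus $\E|\phi_k|^2/\varepsilon$ is the structure factor.

To prepare the system we draw circular complex Gaussian variables $\xi_k=\bar\xi_{-k}$, independent for distinct pairs $\pm k$, with $\E|\xi_k|^2=a_k$. Given these, the particles are placed independently with density proportional to $1+(N\varepsilon)^{-1/2}\sum_{k\in K}\xi_ke^{ik\cdot x}$, or uniformly if this function is not positive. The choice $a=0$ is a quench from the ideal gas.

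Like a supercooled liquid, the system can nucleate a crystal. We therefore compute averages over a time interval $[0,T]$ on the event that no Bragg peak appears,
\begin{equation}
\cE=\{|\phi_k(t)|<\tau\ \text{for all }k\in K,\ t\le T\},
\end{equation}
and we shall prove that this event is overwhelmingly likely.

A \emph{triad} is a relation $k+q+p=0$ among soft modes, up to order and a global sign. Join each triad by three edges to the pairs $\pm k$, $\pm q$, $\pm p$. A \emph{loop} of length $\ell$ is a cycle through $\ell$ triads in this bipartite multigraph. In particular a triad with $q=p$ is a loop of length one. The \emph{girth} $g(K)$ is the length of the shortest loop, or $\infty$ if there is none. The distance between two modes is the least number of triads on a path joining them. We write
\[
\cN(k)=\{q\in K:\ k-q\in K\},\qquad \gamma_k=|k|^2 .
\]

\subsection{The self-consistent equations}

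Let $\pi_k$ be the measure that gives mass $1/\tau$ to each $(q,k-q)$ with $q\in\cN(k)$. The mode-coupling equations for a correlation $C_k(t,t')$ and a response $R_k(t,t')$, the latter defined for $t\ge t'$, involve the kernels
\begin{equation}\label{eq:kernels}
\Sigma_k=\int\gamma_qR_qC_p\,\dd\pi_k(q,p),\qquad D_k=\frac12\int C_qC_p\,\dd\pi_k(q,p),
\end{equation}
where all factors carry the same two times. They read $R_k(t',t')=1$ and
\begin{align}
\partial_tR_k(t,t')&=\gamma_k\Bigl[-r_k(t)R_k(t,t')+\int_{t'}^t\Sigma_k(t,u)R_k(u,t')\,\dd u\Bigr],\label{eq:R}\\
C_k(t,t')&=a_kR_k(t,0)R_k(t',0)+2\gamma_k\int_0^{t\wedge t'}R_k(t,u)R_k(t',u)\,\dd u\nonumber\\
&\quad+\gamma_k^2\int_0^t\!\!\int_0^{t'}R_k(t,u)R_k(t',u')D_k(u,u')\,\dd u'\,\dd u.\label{eq:C}
\end{align}

\begin{theorem}\label{thm:main}
For all $b\ge1$ and $T>0$ there is a constant $c_0$ with the following property. Suppose that $\gamma_k\le b$, $|r_k|\le b$ and $|\cN(k)|\le b\tau$ for all $k\in K$, and that Eqs.~\eqref{eq:kernels}--\eqref{eq:C} have a solution on $[0,T]$ with $0\le C,R\le b$. If
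\begin{equation}\label{eq:hyp}
\tau\ge c_0\ln|K|\qquad\text{and}\qquad g(K)\ge c_0\sqrt\tau,
\end{equation}
then $\limsup_{N\to\infty}\PP(\cE^c)\le e^{-\tau/c_0}$ and
\begin{equation}
\limsup_{N\to\infty}\ \max_{k\in K}\ \sup_{t,t'\le T}\Bigl|\E\bigl[\phi_k(t)\bar\phi_k(t');\cE\bigr]-C_k(t,t')\Bigr|\le\frac{c_0}{\sqrt\tau}.
\end{equation}
\end{theorem}

Since $b$ and $T$ are arbitrary, this is neither a weak-coupling nor a short-time statement. Each triad is weak, but a mode may belong to a number of order $\tau$ of them.

\subsection{Useful properties of the equations}

Eqs.~\eqref{eq:kernels}--\eqref{eq:C} make sense on any index set, for measures $\pi_k$ that are symmetric in $q$ and $p$. We always assume that $\gamma$, $|r|$, $a$ and the masses of the $\pi_k$ are bounded. Given a pair $f=(C,R)$, form the kernels \eqref{eq:kernels}, solve the linear equation \eqref{eq:R} for a new response, and insert that response into Eq.~\eqref{eq:C}. Call the resulting pair $\Psi(f)$. Solutions are the fixed points of $\Psi$. Let $\|f\|_t$ be the supremum of $|C|$ and $|R|$ over all modes and all times up to $t$.

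\begin{lemma}\label{lem:psi}
On $[0,T]$, with $c$ depending only on $T$ and on the bounds for the coefficients and the pairs involved, the following hold.
\begin{enumerate}
\item There is at most one bounded solution. If $\|\Psi(f)-f\|_T$ is small enough, a solution exists within $c\|\Psi(f)-f\|_T$ of $f$, and it is nonnegative if $f$ is.
\item If a bounded nonnegative solution exists, the iterates $\Psi^j(0)$ increase to it.
\item In that case, removing modes from $K$ decreases the solution. If the removed modes are at distance more than $j$ from $k$, the solution at $k$ changes by at most $c^{j+1}/j!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's inequality in Eq.~\eqref{eq:R}, followed by Eq.~\eqref{eq:C}, gives
\[
\|\Psi(f)-\Psi(f')\|_t\le c\int_0^t\|f-f'\|_u\,\dd u
\]
for bounded pairs. Picard iteration yields the first statement. On nonnegative pairs, $\Psi$ is nonnegative and increasing in $f$ and in $\pi$, as one sees by expanding Eq.~\eqref{eq:R} in powers of $\Sigma$. The iterates $\Psi^j(0)$ therefore increase, stay below the solution, and lie within $c^{j+1}/j!$ of it. At $k$, the $j$-th iterate involves only modes within distance $j$.
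\end{proof}

\section{From the ideal gas to a cubic theory}

Let $H$ be the real vector space of $x\in\mathbb C^K$ with $x_{-k}=\bar x_k$. We use the norm $\|x\|^2=\sum_k|x_k|^2$ and the vertex
\begin{equation}
Q(x,y)_k=\frac1{\sqrt\tau}\sum_{q\in\cN(k)}x_q\,y_{k-q}.
\end{equation}
Let $B$ be a standard Brownian motion in $H$, independent of $\xi$, so that $\E|B_k(t)|^2=t$. Let $Z$ solve, until its explosion time,
\begin{equation}\label{eq:Z}
\dd Z=\gamma\bigl[-rZ+\tfrac12Q(Z,Z)\bigr]\dd t+\sqrt{2\gamma}\,\dd B,\qquad Z(0)=\xi .
\end{equation}
Here $\gamma$ and $r$ act as diagonal matrices.

\begin{lemma}\label{lem:cubic}
Fix $K$, $\tau$ and $T$. Let $\Omega$ be an event on which $|Z_k(t)|\le\tau/2$ for all $k$ and $t\le T$. Then $\limsup_N\PP(\cE^c)\le\PP(\Omega^c)$ and
\[
\limsup_{N\to\infty}\ \max_k\sup_{t,t'\le T}\bigl|\E[\phi_k(t)\bar\phi_k(t');\cE]-\E[Z_k(t)\bar Z_k(t');\Omega]\bigr|\le\tau^2\,\PP(\Omega^c).
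\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on everything except $N$. For every wave vector $l$, It\^o's formula gives
\begin{equation}\label{eq:dean}
\dd\rho_l=\Bigl[-|l|^2\rho_l+\sum_{q\in K}(l\cdot q)(1-\varepsilon r_q)\rho_q\rho_{l-q}\Bigr]\dd\theta+\dd M_l,
\end{equation}
with $\rho_0=1$ and $\dd\langle M_l,M_{l'}\rangle=-2N^{-1}(l\cdot l')\rho_{l+l'}\,\dd\theta$.

Let $\sigma$ be the first microscopic time at which some soft mode has $|\phi_k|\ge\tau$, or $T/\varepsilon$ if that is earlier. Put $[\rho_l]=\sup_\theta\E[|\rho_l(\theta)|^2;\theta<\sigma]^{1/2}$. For soft $l$ we have $[\rho_l]\le\sqrt\tau\,\varepsilon$. For $l\notin K\cup\{0\}$, the initial value and the noise both contribute $O(N^{-1/2})=O(\varepsilon^{3/2})$, so that Duhamel's formula gives
\[
[\rho_l]=O\Bigl(\varepsilon^{3/2}+\varepsilon\max_{q\in K}[\rho_{l-q}]\Bigr).
\]
As $|\rho|\le1$, this shows $[\rho_l]=O(\varepsilon)$ for every fixed $l\ne0$. Inserting this bound again gives $[\rho_l]=O(\varepsilon^{3/2})$ for $l\notin K\cup\{0\}$.

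Now take $l=k\in K$ in Eq.~\eqref{eq:dean} and pass to $\phi_k$ and to the time $t$. The term $q=k$ combines with diffusion into $-\gamma_kr_k\phi_k$. Each term with $k-q\notin K\cup\{0\}$ is of order $\varepsilon^{-1}\phi_q\rho_{k-q}=O(\varepsilon^{1/2})$. In the remaining terms we symmetrize between $q$ and $k-q$, which replaces $k\cdot q$ with $\gamma_k/2$ up to $O(\varepsilon)$. They sum to $\frac12\gamma_kQ(\phi,\phi)_k+O(\varepsilon)$, because $N\varepsilon^3=\tau$.

The brackets of the rescaled martingales have densities $-2(k\cdot l)\rho_{k+l}$, which tend to $2\gamma_k\delta_{k+l,0}$. Continue these martingales after $\sigma$ with independent increments of the law of $\sqrt{2\gamma}B$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, they converge in law, jointly with $\phi(0)$, to $(\sqrt{2\gamma}B,\xi)$. Realize this convergence almost surely. The drift is Lipschitz before $\sigma$ and the limiting noise is additive. Gronwall's inequality therefore shows that on $\Omega$, with probability tending to one, $\cE$ holds and $\phi$ is uniformly close to $Z$. Both claims follow, since $|\phi_k|<\tau$ on $\cE$.
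\end{proof}

Eq.~\eqref{eq:Z} is a gradient dynamics with additive noise. Its vertex is the cubic term of the ideal-gas entropy $\int\rho\ln\rho$, that is, the third cumulant of the Poisson distribution. The multiplicative noise responsible for the conflict with the FDT in \cite{MR} is of lower order.

\section{Soft modes without loops}\label{sec:forest}

In this section $K$ satisfies the assumptions of Theorem~\ref{thm:main} and has no loop. From now on $c$ denotes constants that depend only on $b$ and $T$, and $c_0$ is chosen large compared with all of them. In particular $\tau$ is large.

\subsection{A bound on the vertex}

The vertex is controlled by local averages of the field. Define
\[
\nu_k(x)^2=\frac1\tau\sum_{q\in\cN(k)\cup\{k\}}|x_q|^2,\qquad \nu(x)=\max_k\nu_k(x)\le\frac{\|x\|}{\sqrt\tau}.
\]
We claim that
\begin{equation}\label{eq:vertex}
\|Q(x,y)\|\le3\,\nu(x)\,\|y\|\qquad(x\in H,\ y\in\mathbb C^K).
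\end{equation}
The matrix of $Q(x,\cdot)$ has entries $\tau^{-1/2}x_{k-p}$ for $k-p\in K$. Each of its rows and columns has Euclidean norm at most $\nu(x)$. Root every tree of the bipartite graph at a pair of modes. The triad to which the entry $(k,p)$ belongs is then the parent of $\pm k$ or of $\pm p$. The matrix thus splits into one with at most two entries per row and one with at most two entries per column. By the Cauchy--Schwarz inequality each has norm at most $\sqrt2\,\nu(x)$, which proves Eq.~\eqref{eq:vertex}.

\subsection{Keeping the crystal away}

Let $A=2b+3$, and let $\Pi$ be the nearest-point projection in $H$ onto the convex set $\{\nu\le2A\}$. We consider the truncated dynamics
\begin{equation}\label{eq:X}
\dd X=\gamma\bigl[-rX+\tfrac12Q(\Pi X,\Pi X)\bigr]\dd t+\sqrt{2\gamma}\,\dd B,\qquad X(0)=\xi .
\end{equation}
Let $J(t,t')$ be the propagator on $\mathbb C^K$ of
\begin{equation}\label{eq:J}
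\dot y=\gamma[-ry+Q(\Pi X,y)].
\end{equation}
By Eq.~\eqref{eq:vertex}, $\|J\|\le c$. We define
\[
\tilde C_k(t,t')=\E X_k(t)\bar X_k(t'),\qquad\tilde R_k(t,t')=\E J_{kk}(t,t').
\]
Both are real, because the law of $X$ is invariant under complex conjugation.

\begin{lemma}\label{lem:forest}
We have $\|(\tilde C,\tilde R)-(C,R)\|_T\le c\tau^{-1/2}$. Moreover $\nu(X(t))\le A$ for all $t\le T$, with probability at least $1-c|K|e^{-\tau/c}$.
\end{lemma}

The proof takes the rest of this section. Since
\begin{equation}\label{eq:polar}
\tfrac12Q(x,x)-\tfrac12Q(y,y)=Q\bigl(\tfrac{x+y}2,x-y\bigr),
\end{equation}
the drift in Eq.~\eqref{eq:X} is $c$-Lipschitz. The path $X$, with the norm $\sup_t\|X(t)\|$, is hence a $c$-Lipschitz function of the Gaussian input $(\xi,B)$ in its Cameron--Martin norm. Gaussian concentration \cite{Led} then states that every real $1$-Lipschitz functional $f$ of the path satisfies
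\begin{equation}\label{eq:conc}
\PP(|f-\E f|>u)\le2e^{-u^2/c}.
\end{equation}

The law of $X$ is also invariant under the translations $x_k\mapsto e^{ik\cdot z}x_k$, which commute with $\Pi$. Therefore $X_k(t)$, the product $X_k(t)X_k(t')$, and the $k$-th component of the drift all have mean zero. By Eq.~\eqref{eq:conc}, that component has bounded moments of every order. Integrating Eq.~\eqref{eq:X}, we find that
\[
X_k^*=\sup_{t\le T}|X_k(t)|
\]
has bounded mean, and hence Gaussian tails. We also find that the oscillation of $X_k$ on a time interval $I$ has mean square at most $c|I|$.

Let $t_*\le T$ be the largest time up to which $\tilde C_k(t,t)\le b+1$ for all $k$. Cover $[0,t_*]$ by at most $c$ subintervals $I$ on which the mean square oscillation is at most one. The functional $\sup_{t\in I}\nu_k(X(t))$ is $\tau^{-1/2}$-Lipschitz, and its mean is at most $\sqrt{b+1}\,(\sqrt{b+1}+1)\le A-1$. By Eq.~\eqref{eq:conc} and a union bound, the event
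\[
\Omega_0=\{\nu(X(t))\le A\text{ for all }t\le t_*\}
\]
fails with probability at most $c|K|e^{-\tau/c}$.

We shall prove that
\begin{equation}\label{eq:approxfix}
\|\Psi(\tilde C,\tilde R)-(\tilde C,\tilde R)\|_{t_*}\le c\tau^{-1/2}.
\end{equation}
By Lemma~\ref{lem:psi}, $(\tilde C,\tilde R)$ is then within $c\tau^{-1/2}$ of $(C,R)$ up to $t_*$. In particular $\tilde C_k(t_*,t_*)<b+1$ for all $k$. Continuity forces $t_*=T$, and Lemma~\ref{lem:forest} follows.

\subsection{Removing one mode}

All times are now at most $t_*$. Fix $k$. Let $Y$ and $J^Y$ be defined by Eqs.~\eqref{eq:X} and \eqref{eq:J} for the set $K\setminus\{\pm k\}$, with its own projection and with the same Gaussian input. Put $Y_{\pm k}=0$. The moment bounds just proved also hold for $Y$.

The modes of $\cN(k)$ lie in distinct connected components of $K\setminus\{\pm k\}$. The convex set used for the truncation is a product over components. Hence $J^Y$ is block diagonal, and the pairs $(Y,J^Y)$ of distinct components are independent. They are also independent of $(\xi_k,B_k)$.

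\paragraph{The effect of the removal.}
Let $\delta=X-Y$. On $\Omega_0$, and as long as $\nu(\delta)\le A$, neither projection acts. Eqs.~\eqref{eq:vertex} and \eqref{eq:polar}, applied to the components other than $\pm k$, then give $\|\delta\|\le cX_k^*$ by Gronwall's inequality. On
\[
\Omega_k=\Omega_0\cap\{X_k^*\le\tau^{1/4}\}
\]
this implies $\nu(\delta)\le c\tau^{-1/4}<A$. Thus on $\Omega_k$, up to $t_*$,
\begin{equation}\label{eq:delta}
\|\delta\|\le cX_k^*,\qquad\nu(\delta)\le c\tau^{-1/2}X_k^*,\qquad\nu(Y)\le2A .
\end{equation}

We write $\approx$ when the difference is $O(\tau^{-1/2})$ in every $L^p$ with $p<\infty$, uniformly in the modes and the times. The probability of $\Omega_k^c$ is smaller than any power of $1/\tau$, and all the quantities compared below have bounded moments. It is therefore enough to check such relations on $\Omega_k$.

Let $U$ be the propagator on $\mathbb C^K$ of $\dot y=\gamma[-ry+Q(\Pi Y,y)]$. It is bounded and depends only on $Y$. Set $\eta=\frac12Q(Y,Y)_k$. On $\Omega_k$, the drift of $\delta$ is
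\[
\gamma\bigl[-r\delta+Q(Y,\delta)+\tfrac12Q(\delta,\delta)\bigr],
\]
and in addition the component $k$ receives the source
\[
\dd\zeta=\gamma_k\eta\,\dd t+\sqrt{2\gamma_k}\,\dd B_k,
\]
while the component $-k$ receives its conjugate. By Eqs.~\eqref{eq:vertex} and \eqref{eq:delta}, $\|Q(\delta,\delta)\|\le c\tau^{-1/2}(X_k^*)^2$. Duhamel's formula yields
\begin{equation}\label{eq:duhamel}
X_k(t)\approx U_{kk}(t,0)\xi_k+U_{k,-k}(t,0)\bar\xi_k+\int_0^t\bigl[U_{kk}(t,u)\,\dd\zeta+U_{k,-k}(t,u)\,\dd\bar\zeta\bigr].
\end{equation}

We need three comparisons between the systems with and without $\pm k$. For $q\in\cN(k)$ we write $p=k-q$. Then
\begin{equation}\label{eq:compare}
\|J-U\|\approx0,\qquad U_{qq}\approx J^Y_{qq},\qquad\frac1\tau\sum_{q\in\cN(k)}\bigl|\E Y_q(t)\bar Y_q(t')-\tilde C_q(t,t')\bigr|\le\frac c{\sqrt\tau}.
\end{equation}
The first holds because the generators of $J$ and $U$ differ by $\gamma Q(\delta,\cdot)$. For the second, let $z$ be the $q$-th column of $J^Y$, extended by zero. It solves the equation of $U$ except in the components $\pm k$, where the defect has modulus $\gamma_k\tau^{-1/2}|Y_pz_{\pm q}|$. The third follows from $\|\delta\|\le cX_k^*$ and the Cauchy--Schwarz inequality.

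\paragraph{The response.}
Let $y(t)$ be the $k$-th column of $U(t,t')$. The component of $K\setminus\{\pm k\}$ that contains $q\in\cN(k)$ is driven only at $\pm q$. On $\Omega_k$ this gives
\[
y_q(t)=\frac{\gamma_q}{\sqrt\tau}\int_{t'}^t\bigl[J^Y_{qq}(t,u)\bar Y_p(u)y_k(u)+J^Y_{q,-q}(t,u)Y_p(u)y_{-k}(u)\bigr]\dd u .
\]
Substituting into the equation for $y_k$, we obtain
\begin{equation}\label{eq:yk}
\dot y_k=\gamma_k\Bigl[-r_ky_k+\int_{t'}^t\bigl(\hat\Sigma(t,u)y_k(u)+\hat\Sigma'(t,u)y_{-k}(u)\bigr)\dd u\Bigr],
\end{equation}
where
\[
\hat\Sigma=\frac1\tau\sum_{q\in\cN(k)}\gamma_qJ^Y_{qq}(t,u)Y_p(t)\bar Y_p(u),\qquad
\hat\Sigma'=\frac1\tau\sum_{q\in\cN(k)}\gamma_qJ^Y_{q,-q}(t,u)Y_p(t)Y_p(u).
\]
The component $y_{-k}$ obeys the same equation with conjugate kernels and with $k$ and $-k$ exchanged.

Distinct triads contribute independent terms to these sums, so each kernel is $\approx$ its mean. Within a term, $J^Y_{q,\pm q}$ is independent of $Y_p$. The mean of $\hat\Sigma'$ thus vanishes by translation invariance. By Eq.~\eqref{eq:compare}, the mean of $\hat\Sigma$ is, up to $c\tau^{-1/2}$, the kernel $\Sigma_k$ of Eq.~\eqref{eq:kernels} evaluated at $(\tilde C,\tilde R)$.

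Write $(C',R')=\Psi(\tilde C,\tilde R)$. As $y$ is bounded, we may treat the fluctuations of the kernels as a source in Eq.~\eqref{eq:yk}. Gronwall's inequality gives
\begin{equation}\label{eq:U}
U_{kk}\approx R'_k,\qquad U_{k,-k}=\bar U_{-k,k}\approx0 .
\end{equation}
Together with $\|J-U\|\approx0$, this shows that $|\tilde R_k-R'_k|\le c\tau^{-1/2}$.

\paragraph{The correlation.}
The force $\eta$ equals $\tau^{-1/2}$ times a sum of independent centered products $Y_qY_p$, one for each triad. It has bounded moments. By Eq.~\eqref{eq:compare}, $\E\eta(t)\bar\eta(t')$ is, up to $c\tau^{-1/2}$, the kernel $D_k$ evaluated at $\tilde C$.

We insert Eq.~\eqref{eq:U} into Eq.~\eqref{eq:duhamel}. This is legitimate in the stochastic integrals too, since they are Wiener integrals given $Y$. The result is
\[
X_k(t)\approx R'_k(t,0)\xi_k+\int_0^tR'_k(t,u)\bigl[\gamma_k\eta(u)\,\dd u+\sqrt{2\gamma_k}\,\dd B_k(u)\bigr].
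\]
The three sources $\xi_k$, $\eta$ and $B_k$ are independent and centered. Their covariances produce the three terms of Eq.~\eqref{eq:C}, so that $|\tilde C_k-C'_k|\le c\tau^{-1/2}$. This proves Eq.~\eqref{eq:approxfix} and Lemma~\ref{lem:forest}. \qed

\section{Soft modes with long loops}

We now prove Theorem~\ref{thm:main}. Eq.~\eqref{eq:vertex} can fail in the presence of loops. We use instead the fact that a perturbation crosses only $O(\sqrt\tau)$ triads in a finite time.

Let $j=\lfloor c_0\sqrt\tau/2\rfloor-1$, and let $K_k$ be the set of modes within distance $j$ of $k$. Since $2j+1<g(K)$, this set has no loop. By Lemma~\ref{lem:psi}, its mode-coupling solution is bounded by $b$, and at $k$ it differs from that of $K$ by at most $c^{j+1}/j!\le1/\tau$.

Let $X^k$ be the dynamics \eqref{eq:X} on $K_k$, driven by the same $(\xi,B)$ as $Z$. By Lemma~\ref{lem:forest}, the event $\Omega$ that $\nu(X^k)\le A$ on $[0,T]$ for every $k$ satisfies
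\begin{equation}\label{eq:Omega}
\PP(\Omega^c)\le c|K|^2e^{-\tau/c}\le e^{-\tau/(2c)}.
\end{equation}
On $\Omega$, each $X^k$ solves the untruncated equation on $K_k$.

We work on $\Omega$, up to the first time at which $\nu(Z)=2A$. Let $e_i(t)$ be the maximum of $|Z_q(t)-X^k_q(t)|$ over the modes $q$ within distance $i$ of $k$. We have $e_i(0)=0$ and $e_j\le3A\sqrt\tau$. For $i<j$, all triads of these modes lie in $K_k$. Eq.~\eqref{eq:polar} and the bound $\sum_{p\in\cN(q)}|x_p|\le\sqrt b\,\tau\nu(x)$ give
\[
e_i(t)\le c\sqrt\tau\int_0^te_{i+1}(u)\,\dd u .
\]
Hence, for $c_0$ large,
\[
e_1\le3A\sqrt\tau\,\frac{(cT\sqrt\tau)^{j-1}}{(j-1)!}\le\frac1\tau .
\]
It follows that $\nu_k(Z)\le A+c/\tau<2A$ for every $k$, so that $\nu(Z)$ never reaches $2A$.

On $\Omega$ we thus have $|Z_k|\le2A\sqrt\tau\le\tau/2$ and $|Z_k-X_k^k|\le1/\tau$ throughout $[0,T]$. With Lemma~\ref{lem:forest} and the moment bounds on $X_k^k$, this shows that $\E[Z_k(t)\bar Z_k(t');\Omega]$ is within $c\tau^{-1/2}$ of $C_k(t,t')$. Lemma~\ref{lem:cubic} and Eq.~\eqref{eq:Omega} complete the proof. \qed

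\section{Translation into the language of equilibrium liquids}\label{sec:fdt}

The next statement concerns Eqs.~\eqref{eq:kernels}--\eqref{eq:C} on an arbitrary index set.

\begin{theorem}\label{thm:fdt}
Let $a=0$, let $r$ be independent of time, and let $\gamma$ be bounded away from zero. Suppose that some bounded positive function $u$ satisfies $r_k\ge1/u_k+\frac12\int u_qu_p\,\dd\pi_k$ for all $k$. Then the equation
\begin{equation}\label{eq:static}
r_k=\frac1{s_k}+\frac12\int s_qs_p\,\dd\pi_k
\end{equation}
has a smallest positive solution $s$, and Eqs.~\eqref{eq:kernels}--\eqref{eq:C} have a bounded nonnegative solution for all times. As $t_w\to\infty$,
\begin{equation}\label{eq:FDT}
C_k(t_w+t,t_w)\uparrow F_k(t),\qquad\gamma_kR_k(t_w+t,t_w)\uparrow-\dot F_k(t),
\end{equation}
where $F_k(0)=s_k$ and
\begin{equation}\label{eq:goetze}
\frac{\dot F_k(t)}{\gamma_k}+\frac{F_k(t)}{s_k}+\int_0^tD_k(t-t')\dot F_k(t')\,\dd t'=0,\qquad D_k=\frac12\int F_qF_p\,\dd\pi_k .
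\end{equation}
\end{theorem}

Eq.~\eqref{eq:FDT} is the FDT. We shall see that it holds at every step of the self-consistent iteration.

\begin{proof}
Define $s^{(0)}=0$ and $1/s_k^{(j+1)}=r_k-\frac12\int s^{(j)}_qs^{(j)}_p\,\dd\pi_k$. This sequence increases. It stays below $u$ and below every positive solution of Eq.~\eqref{eq:static}, so its limit is $s$.

Start the dynamical equations at time $-t_w$. The iterates $\Psi^j(0)$ increase both in $j$ and in $t_w$. As $t_w\to\infty$ they tend to the iterates $(F^{(j)},R^{(j)})$ of the equations started at $-\infty$, which depend only on time differences. We show by induction that these decay exponentially, uniformly in $k$, and that
\[
F^{(j)}(0)=s^{(j)},\qquad F^{(j)}(t)=\int_{|t|}^\infty\gamma R^{(j)} .
\]

Assume this for $j$, and drop the index $k$. The kernels built from this iterate satisfy $\Sigma=-\dot D$ for $t>0$, by the symmetry of $\pi$. Thus $\int_0^\infty\Sigma=D(0)=r-1/s^{(j+1)}$. This is smaller than $r$ by a uniform margin, which persists if a small exponential weight is inserted. The expansion of Eq.~\eqref{eq:R} in powers of $\Sigma$ then shows that $G=\gamma R^{(j+1)}$ decays exponentially.

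With $\hat f(\omega)=\int_0^\infty e^{i\omega t}f(t)\,\dd t$, Eq.~\eqref{eq:R} reads
\begin{equation}\label{eq:G}
\frac1{\hat G}=\frac1{s^{(j+1)}}-i\omega\Bigl(\frac1\gamma+\hat D\Bigr).
\end{equation}
By Eq.~\eqref{eq:C}, the Fourier transform of $F^{(j+1)}$ is
\[
2|\hat G|^2\Bigl(\frac1\gamma+\operatorname{Re}\hat D\Bigr)=\frac{2\operatorname{Im}\hat G}{\omega}.
\]
The right-hand side is the transform of $\int_{|t|}^\infty G$. Since $\hat G(0)=s^{(j+1)}$, the induction is complete.

In the time domain, Eq.~\eqref{eq:G} says that
\[
\frac{F^{(j+1)}(t)}{s^{(j+1)}}=\frac{G(t)}\gamma+\int_0^tD(t-t')G(t')\,\dd t',\qquad F^{(j+1)}(t)=s^{(j+1)}-\int_0^tG .
\]
All iterates therefore satisfy $C\le s$ and $R\le1$, and their limit is a bounded solution. Letting $j\to\infty$ in the last display gives Eq.~\eqref{eq:goetze}. The two monotone limits commute, which gives Eq.~\eqref{eq:FDT}.
\end{proof}

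Let us compare with the standard theory of Brownian liquids \cite{SL}. In terms of the structure factor $S_k$ and the normalized correlator $\Phi_k$, it reads
\begin{gather*}
\frac{S_k}{|k|^2}\,\partial_\theta\Phi_k+\Phi_k+\int_0^\theta m_k(\theta-\theta')\,\partial_{\theta'}\Phi_k\,\dd\theta'=0,\\
m_k=\frac{S_k}{2N|k|^4}\sum_{q+p=k}\bigl[k\cdot q\,(1-S_q^{-1})+k\cdot p\,(1-S_p^{-1})\bigr]^2S_qS_p\Phi_q\Phi_p .
\end{gather*}
Insert $S=s/\varepsilon$ on $K$ and $S=1$ elsewhere, and take $k\in K$. If $q$ and $p$ are both soft, the bracket is $|k|^2+O(\varepsilon)$. All other terms together contribute $O(\varepsilon)$ to $m_k$. With $F=s\Phi$ and $t=\varepsilon\theta$, the equation becomes Eq.~\eqref{eq:goetze} as $N\to\infty$, with no adjustable constant.

The statics can be read off from the effective potential of \cite{KvW}. Its ring diagrams and its third-order watermelon diagram, the one with two third cumulants, sum to
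\[
\frac12\sum_k(S_k-1-\ln S_k)-\frac1{12N}\sum_{k+q+p=0}(S_k-1)(S_q-1)(S_p-1).
\]
Add the energy $-\frac12\sum_{k\in K}(1-\varepsilon r_k)(S_k-1)$ and differentiate with respect to a soft $S_k$. To leading order in $\varepsilon$ one finds Eq.~\eqref{eq:static}, which expresses the potential in terms of the structure factor. Eqs.~\eqref{eq:kernels} are the self-energies of the same watermelon diagram with time-dependent lines.

\section{Two families of liquids}\label{sec:examples}

\subsection{A continuum of wave vectors}

The two conditions \eqref{eq:hyp} pull in opposite directions. They can nevertheless be met by sets in which almost every mode has a number of order $\tau$ of triads.

\begin{corollary}\label{cor:continuum}
Let $d\ge1$. Let $w\ge0$ be a nonzero, even, continuous function with compact support in $\mathbb R^d\setminus\{0\}$, and let $r_k(t)$ and $a_k\ge0$ be continuous and even in $k$. Suppose that Eqs.~\eqref{eq:kernels}--\eqref{eq:C} on the support of $w$, with
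\begin{equation}\label{eq:picont}
\int f\,\dd\pi_k=\int_{\mathbb R^d}f(q,k-q)\,w(q)w(k-q)\,\dd q,
\end{equation}
have a continuous nonnegative solution $(C,R)$ on $[0,T]$. Put $\tau=(\ln n)^{3/2}$. Then there are sets $K_n\subset n^{-1}\mathbb Z^d$ of $n^{d/2+o(1)}$ soft modes such that, as $N\to\infty$ and then $n\to\infty$, we have $\PP(\cE)\to1$ and
\[
\E[\phi_k(t)\bar\phi_k(t');\cE]-C_k(t,t')\to0,
\]
uniformly in $t,t'\le T$ and in all but $n^{o(1)}$ of the modes $k\in K_n$.
\end{corollary}

\begin{proof}
In Appendix~\ref{app:random} we construct sets $K_n\subset K_n'$ with three properties. The measures $\pi_k$ of $K_n'$ converge to Eq.~\eqref{eq:picont}, uniformly in $k$ and on compact families of continuous test functions. The girth of $K_n$ exceeds $g_n=(\ln n)^{4/5}$. Only $n^{o(1)}$ modes lie within distance $g_n$ of $K_n'\setminus K_n$.

The restriction of $(C,R)$ to $K_n'$ is then a fixed point of $\Psi$ up to $o(1)$. By Lemma~\ref{lem:psi}, the solution for $K_n'$ exists and is uniformly close to it. By the same lemma, the solution for $K_n$ is smaller, and it differs by $o(1)$ outside the exceptional modes. Since $\ln|K_n|\ll\tau$ and $\sqrt\tau\ll g_n$, Theorem~\ref{thm:main} applies.
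\end{proof}

Theorem~\ref{thm:fdt} applies to these equations, for instance, when $a=0$ and $r$ is independent of time with $r\ge\frac32(\max w*w)^{1/3}$. One takes $u=(\max w*w)^{-1/3}$.

For $d\ge2$ we may also concentrate a radial $w$ on a thin shell around the unit sphere, normalized so that $w*w\to1$ there. By Lemma~\ref{lem:psi}, the equations reduce to those of a single mode with $\gamma=1$, $\Sigma=RC$ and $D=C^2/2$, as long as their solution is bounded. These have the form of the equations of the spherical three-spin glass \cite{CK,BDG}, with the protocol $r(t)$ in the role of the Lagrange multiplier.

\subsection{The ideal glass transition}

The schematic equation of \cite{BGS,Leu} is
\begin{equation}\label{eq:schematic}
\dot f(t)+f(t)+\lambda\int_0^tf(t-t')^2\,\dot f(t')\,\dd t'=0,\qquad f(0)=1 .
\end{equation}
It is known \cite{GS} that $f(\infty)$ is the largest root in $[0,1)$ of $f/(1-f)=\lambda f^2$. It vanishes for $\lambda<4$ and equals $\frac12(1+\sqrt{1-4/\lambda})$ for $\lambda\ge4$.

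For a single mode, Eq.~\eqref{eq:goetze} becomes Eq.~\eqref{eq:schematic} with $\lambda=s^3/2$. However, the smallest root of $r=1/s+s^2/2$ is at most one. With equivalent modes and a constant potential, Theorem~\ref{thm:fdt} therefore reaches only $\lambda\le1/2$. A hierarchical arrangement removes this limitation.

\begin{corollary}\label{cor:glass}
Let $d\ge2$, $\lambda>0$ and $s=(2\lambda)^{1/3}$. For all $L,\kappa>0$ there is a liquid \eqref{eq:particles}--\eqref{eq:potential}, with a time-independent potential and started from the ideal gas, with the following properties. All its soft modes satisfy $\bigl||k|-1\bigr|\le\kappa$. There are a soft mode $k_0$ and a waiting time $t_w$ such that, with $T=t_w+L$, we have $\PP(\cE^c)\le\kappa$ and
\[
\Bigl|\E[\phi_{k_0}(t)\bar\phi_{k_0}(t');\cE]-s\,f\bigl(|t-t'|/s\bigr)\Bigr|\le\kappa\qquad\text{for all }t,t'\in[t_w,T].
\]
\end{corollary}

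\begin{proof}
Consider first the index set $\{0,\dots,h\}$, with $\gamma=1$ and
\[
\pi_0=0,\quad r_0=\frac1s,\qquad\pi_j=\delta_{(j-1,j-1)},\quad r_j=\frac1s+\frac{s^2}2\quad(j\ge1).
\]
The only solution of Eq.~\eqref{eq:static} is the constant $s$. Theorem~\ref{thm:fdt} gives stationary correlations $sf_j(t/s)$ with $0\le f_j\le1$ and $0\le-\dot f_j\le1$. They satisfy $f_0(t)=e^{-t}$ and
\[
\dot f_j(t)+f_j(t)+\lambda\int_0^tf_{j-1}(t-t')^2\,\dot f_j(t')\,\dd t'=0,\qquad f_j(0)=1.
\]
On a bounded interval, Gronwall's inequality bounds $|\dot f_{j+1}-\dot f_j|(t)$ by a constant times $\int_0^t|\dot f_j-\dot f_{j-1}|$. Hence $f_j\to f$ locally uniformly.

We choose $h$ such that $sf_h$ is within $\kappa/4$ of $sf$ on $[0,L/s]$. By Eq.~\eqref{eq:FDT} and Dini's theorem, we then choose $t_w$ such that $C_h$ is within $\kappa/4$ of its stationary limit on $[t_w,t_w+L]$.

For even $\tau$, Appendix~\ref{app:tree} constructs a set $K$ without loops, arbitrarily close to the unit sphere. It has a root $k_0$ of height $h$, and each mode of height $j\ge1$ is the sum of two modes of height $j-1$ in $\tau/2$ ways. We give a mode of height $j$ the parameter $r_j$. Its parent triad contributes mass only $2/\tau$ to $\pi_k$. The solution on $\{0,\dots,h\}$ thus defines a fixed point of $\Psi$ for $K$, up to an error that vanishes as $\tau\to\infty$ and $\max_k|\gamma_k-1|\to0$. Since $\ln|K|=O(h\ln\tau)$, Lemma~\ref{lem:psi} and Theorem~\ref{thm:main} apply. It remains to take $\tau$ large, and then $N$ large.
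\end{proof}

For $\lambda\ge4$, the normalized correlation thus stays near or above $1/2$ during an arbitrarily long window. Yet all soft modes have, in the limit, the same wave number and the same structure factor, hence the same bare relaxation time. The arrest is entirely due to the memory kernel. The mechanism recalls the link between glass transitions and reconstruction on trees \cite{MM}.

\section{Outlook}

We have shown that identical particles with pair forces can obey mode-coupling theory with a kernel of any size, up to an error that we control. Two features are responsible. Softness reduces the nonlinearity to the third cumulant of the ideal gas, which reconciles the one-loop closure with the FDT. The absence of short loops suppresses vertex corrections, as anticipated for abstract quadratic systems in \cite{GK}.

Our potentials have mean-field strength, are anisotropic, and are finely tuned. We prove nothing for short-ranged forces in the thermodynamic limit. The constants also depend on the time interval, so that the arrest of Corollary~\ref{cor:glass} is a property of a limit, and not of any single finite system.

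Two extensions seem natural. One is to obtain the equilibrium transition in a set whose modes are all equivalent. This would require preparing the liquid on the upper branch of Eq.~\eqref{eq:static}, for instance by constraining its structure factor. The other is to compute the first correction in $1/\tau$, which would show, for actual particles, how the mode-coupling singularity is modified.

\appendix
\section{Appendix}

\subsection{Random sets of soft modes}\label{app:random}

Let $\alpha=(\tau/n^d)^{1/2}$. Include each pair $\pm k$ of $n^{-1}\mathbb Z^d$ in $K_n'$ independently, with probability $\alpha w(k)$. With probability tending to one, $|K_n'|=n^{d/2+o(1)}$. Constants may now depend on $w$.

Fix $k$ and a continuous test function $f$. The sum $\sum_{q\in\cN(k)}f(q,k-q)$ has one term for each unordered pair $\{q,k-q\}$. The indicator of $\pm q$ enters at most two terms, so each term depends on at most two others. The terms therefore split into three families of independent variables. Bernstein's inequality bounds the probability of a deviation $\beta\tau$ by $6e^{-\beta^2\tau/c}$ for $0<\beta\le1$, with $c$ depending also on $f$. As $\tau\gg\ln n$, this can be summed over the $O(n^d)$ values of $k$. The means, divided by $\tau$, converge uniformly to Eq.~\eqref{eq:picont} as Riemann sums. A finite net extends the convergence to compact families of test functions. In particular $|\cN(k)|\le c\tau$.

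A loop of length $\ell$ passes through $\ell$ pairs of modes, and each of its triads has a third pair. Call the loop \emph{proper} if these $2\ell$ pairs are distinct. A shortest loop is proper. For $\ell=1$ it consists of $\pm k$ and $\pm2k$. For $\ell\ge2$ a coincidence would produce a shorter loop, except when $\ell=2$ and the two third pairs agree. That would require $k+q=\pm(k-q)$, which is impossible.

The third pairs are determined by the others up to two choices each. The expected number of proper loops of length $\ell$ is hence at most
\[
(cn^d)^\ell\alpha^{2\ell}=(c\tau)^\ell .
\]
The sum over $\ell\le g_n=(\ln n)^{4/5}$ is $n^{o(1)}$. We obtain $K_n$ by deleting the modes of all these loops. By Markov's inequality, with probability tending to one we delete $n^{o(1)}$ modes. The girth of $K_n$ exceeds $g_n$, and at most $n^{o(1)}(c\tau)^{g_n}=n^{o(1)}$ modes are within distance $g_n$ of a deleted one.

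\subsection{Trees of soft modes near the unit sphere}\label{app:tree}

Start from a vector variable $k_0$, of height $h$. Below each mode $k$ of positive height introduce $\tau/2$ new vector variables $y$, and for each of them the two children $y$ and $k-y$. All modes are then nonzero linear forms in the variables. Let $K$ consist of these modes and their negatives.

No unintended signed sum of two or three modes vanishes identically. Indeed, in such a sum, after cancelling opposite terms, take a mode of least height, and let $y$ be the variable introduced with it. Among the modes of at least this height, $y$ occurs only in this mode and its sibling. The two must therefore appear with the same sign, and they add up to their parent. This excludes relations with two terms, and it forces a relation with three terms to be the intended triad.

Outside finitely many proper subspaces of the space of variables, the modes are thus distinct and form no loop. For $d\ge2$, the vertices $e_m$ of a regular hexagon on the unit sphere satisfy $e_m=e_{m-1}+e_{m+1}$. There is hence a choice of the variables for which every mode is a unit vector. We take rational values arbitrarily near this choice and outside the exceptional subspaces. All modes are then wave vectors of the torus whose side is $2\pi$ times a common denominator.

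\end{document}
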